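# An Additive Approximation Scheme for the Vehicle-Routing Problem with Delivery and Back-Haul Options

Claude

*Autonomous unpublished manuscript*

Vehicles of capacity $q$ serve $N$ customers who lie in the Euclidean plane within distance $R$ of a warehouse. Each customer receives one unit from the warehouse or sends one unit to it, and the number of routes is unrestricted. Anily gave a heuristic whose length exceeds the optimum by $O(R\sqrt N)$. We show that the constant in this bound can be made arbitrarily small. For every fixed $\varepsilon>0$, a deterministic polynomial-time heuristic has error at most $\varepsilon R\sqrt N$, on every instance and at every capacity. For fixed $q$, error $O(R\sqrt N/(\log N)^c)$ is attainable in polynomial time, where $c>0$ is an absolute constant. Under mild probabilistic conditions the relative error then tends to zero faster than $N^{-1/2}$. When $q$ is part of the input, the exponent $1/2$ cannot be lowered unless P = NP.

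## 1. INTRODUCTION

A vehicle that distributes goods creates empty space as it travels, and this space can be used to bring other goods back. Using it well is difficult, because the feasibility of a route depends on the order of its stops, and because the space may be needed far from where it was created.

In the vehicle-routing problem with delivery and back-haul options (VRPDB) we are given a warehouse, a set $D$ of delivery customers, and a set $B$ of back-haul customers, all in the plane. We seek routes from the warehouse, of minimum total length, that serve every customer and never carry more than $q$ units. Requirements are of unit size. Locations may coincide, so divisible integer requirements are covered, with $N$ counting units. When $B$ is empty we obtain the capacitated vehicle-routing problem (VRP).

Haimovich and Rinnooy Kan [9] showed that partitioning heuristics solve the VRP with error $O(R\sqrt N)$. Anily [2] obtained the same order of error for the VRPDB, by comparing a regional partitioning heuristic with a lower bound made of radial costs and an assignment cost. Her relative error is $O(Rq/(\bar r\sqrt N))$, where $\bar r$ is the mean distance to the warehouse. It is of order $N^{-1/2}$ for fixed $q$ and random customers, but the bound does not tend to zero once $q$ is of order $\sqrt N$. Tour-partitioning heuristics for pickup and delivery are analyzed in [13, 15]. We know of no published additive guarantee of smaller order, even for the VRP with general fixed capacity.

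Later work on the VRP has concentrated on multiplicative guarantees. Approximation schemes run in polynomial time for moderately large capacities [1] and in quasi-polynomial time for all capacities [6]. Sitters [16] reduced the latter time to $N^{O_\varepsilon(\log\log N)}$. For uniformly random customers and arbitrary capacity, the ratio obtained in [12] was improved to $1.55$ in [14]. These results do not improve the additive bound when $q=o(\sqrt N)$ and $\bar r$ is of order $R$, since every fixed fraction of the optimum then exceeds $R\sqrt N$.

We reduce the error for the VRPDB to $\varepsilon R\sqrt N$ at every capacity, in polynomial time for each fixed $\varepsilon$. For fixed capacity we also obtain a strictly faster rate of convergence than that of [2]. Neither bound can be achieved by routes that finish their deliveries before starting their back hauls. The gain is theoretical, as the running time is far larger than the $O(N^3)$ of [2].

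The heuristic divides the plane into square tiles and computes a list of service options for each tile. The tiles interact only through the transportation of empty space. We show that this restriction loses little, and that one option per tile can be chosen nearly optimally by linear programming. The main obstacle is that the transportation cost can be much larger than the permitted error, so it cannot be approximated multiplicatively.

Section 2 sets up the notation, and Section 3 states the heuristic. Section 4 bounds the optimum from below, and Section 5 bounds the heuristic from above. Section 6 gives the worst-case and probabilistic guarantees and their limits.

## 2. NOTATION, PRELIMINARIES, AND RELATED LITERATURE

The warehouse is at the origin, $r(x)=|x|$, and $V^{\rm opt}$ is the optimal length. We may assume that $q\le N$, that $R>0$, and that $\varepsilon$ is below a suitable absolute constant. Constants in $O(\cdot)$ are absolute unless stated otherwise, and those in $O_\varepsilon(\cdot)$ depend on $\varepsilon$. Distances are treated as exact; inverse-polynomial precision suffices throughout.

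**Normalization.** Put $m=\lfloor 2N/q\rfloor+1$. Two routes with at most $q/2$ customers each can be merged, so some optimal solution has at most $m$ routes. Add dummy customers at the warehouse until $|D|=|B|=mq$. This leaves $V^{\rm opt}$ unchanged. Moreover, some optimal solution now has exactly $m$ routes, each with $q$ deliveries and $q$ back hauls: serve dummy deliveries first and dummy back hauls last. Such a route is feasible exactly when it is *ordered*, meaning that its $i$th delivery precedes its $i$th back haul for every $i$.

Choose the unit of length so that
$$R^2=m/q. \tag{1}$$
Then $m=R\sqrt{mq}\le R\sqrt{3N}$, so our goal is an error of $O(\varepsilon m)$. The case $R<\varepsilon$ is easy and is settled in Section 3. Elsewhere we assume $R\ge\varepsilon$.

**Transportation.** All measures are signed and finitely supported, and $[x]$ is the unit mass at $x$. The *mass* of a measure is its total variation. A *flow* is a finite family of weighted directed segments, and negating a flow reverses its segments. Its length is the weighted sum of their lengths. Its *outflow* is the weighted sum of $[\text{tail}]-[\text{head}]$.

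If $\nu$ has total zero, let $\|\nu\|$ be the least length of a flow with outflow $\nu$. This is a norm. Some shortest flow goes directly from the positive to the negative part of $\nu$, and it may be taken integral if $\nu$ is. By linear programming duality,
$$\|\nu\|=\max\Big\{-\sum_x\varphi(x)\nu(x):\ \varphi\text{ is 1-Lipschitz on the plane}\Big\}. \tag{2}$$

**Negligible sets.** Any $n$ points in a square of side $b$ lie on a path of length $O(b\sqrt n)$, which can be found in polynomial time [7]. For a set $S$ of customers put
$$\Pi(S)=\sum_Q|S\cap Q|^{1/2},$$
where $Q$ ranges over the half-open unit squares of the integer grid. The function $\Pi$ is monotone and subadditive. If $S$ meets $a$ unit squares, then $\Pi(S)\le\sqrt{a|S|}$, and always $a=O(R^2/\varepsilon^2)$. Hence, by (1),
$$\Pi(S)=O(\varepsilon^2m)\quad\text{if }|S|=O(\varepsilon^6mq)\text{ or }a=O(\varepsilon^4R^2). \tag{3}$$

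**Plans.** A *piece* of size $p\le q$ has weight $p/q$ and is one of the following:

- an *outbound* piece, which runs from the warehouse through $p$ deliveries and ends at the last of them;
- an *inbound* piece, which starts at the first of $p$ back hauls and runs through them to the warehouse;
- a *closed* piece, which is an ordered route with $p$ deliveries and $p$ back hauls.

A piece is *full* if $p=q$. Its *body* is the part between its first and last customers.

Put $\Lambda=1/\varepsilon$. Let $x^+$ be the sum of $x$ and its projection onto the disc of radius $\Lambda$ about the origin. The map $x\mapsto x^+$ is 2-Lipschitz, and it moves $x$ radially outward by $\min\{r(x),\Lambda\}$.

A *plan* $P$ partitions the customers into pieces, *loose* customers, and *free* customers. Free customers are permitted only if $R\ge\varepsilon^{-3}$. The plan has a measure $\nu(P)$, which records the supply of empty space. It is the sum of these terms:

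- $w[z]$ for an outbound piece of weight $w$ that ends at $z$;
- $-w[z]$ for an inbound piece of weight $w$ that starts at $z$;
- $\pm[x]/q$ for a loose customer $x$, and $\pm[x^+]/q$ for a free one, with the plus sign for deliveries.

Its total is zero. Define
$$W(P)=\sum_{\rm pieces}\text{weight}\cdot\text{length}+\sum_{x\ \rm loose}\frac{r(x)}q+\sum_{x\ \rm free}\frac{r(x^+)}q+\|\nu(P)\|,$$
$$C(P)=W(P)+\Pi(\text{loose customers})/\varepsilon .$$

**LEMMA 1:** Making a free customer loose, or making all customers of a piece loose, does not increase $W$.

**PROOF:** For a free customer, $r(x)+|x-x^+|=r(x^+)$. For a customer $x$ on an outbound or inbound piece with outer end $z$, the sum $r(x)+|x-z|$ is at most the length of the piece. In a closed piece, pair the deliveries with the back hauls. For each pair, $r(x)+|x-y|+r(y)$ is at most the length of the piece. In each case, add the indicated segments to the flow with weight $1/q$. □

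**LEMMA 2:** Suppose that $P$ has only full pieces and no free customers. Given a path of length $\ell$ through its loose customers, we can construct in polynomial time a feasible solution of length at most $W(P)+6\ell$.

**PROOF:** The number of loose deliveries is a multiple of $q$. Restrict the path to them and cut it into runs of $q$ customers. A run of length $\ell'$ gives a full outbound piece whose length is at most the mean radius of the run plus $2\ell'$. The measure changes by at most $\ell'$ in norm. Treat the back hauls in the same way. Now $\|\nu\|$ is the cost of an optimal assignment of outbound to inbound pieces. Joining the assigned pieces gives feasible routes. □

Let $V_0$ be the value of $W$ when all customers are loose. This is the lower bound of [2, Theorem 1]. All customers lie on a path of length $O(R\sqrt{mq})=O(m)$, so Lemma 2 recovers the estimate of [2]:
$$V^{\rm opt}\le V_0+O(m). \tag{4}$$

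Several of our tools are borrowed. Lemma 2 combines tour partitioning [9] with the assignment step of [2]. Removing a few customers and serving them separately is used in [6]. Lemma 4 builds on Arora's shifted dissection [3] and on the "general $m$-paths problem" of Sitters [16], who also introduced counting customers by route type and repairing rounded flows. Our encoding of boundary crossings differs from his and has polynomially many values. Lemma 5 uses the mountain-climbing parity argument [8]. Theorem 3 uses face potentials of planar flows [10] and the sawtooth construction familiar from the calculus of variations [5].

## 3. THE HEURISTIC: LOCAL OPTIONS AND TRANSPORTATION (LOT)

The heuristic has two versions. Version A applies to every $q$ and uses $\gamma=\min\{\varepsilon^6,1/(4q)\}$. Version B applies when $q$ exceeds a constant $q_0(\varepsilon)$ and uses $\gamma=\varepsilon^6$. In both versions put $A_0=E=\gamma^{-2}$, and for $j=1,2$ put
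$$M_j=8A_{j-1}/\gamma,\qquad K_j=A_{j-1}^2/\varepsilon^4,\qquad A_j=(K_jM_j^5/\varepsilon^4)^2 .$$
Let $R_1=A_2^2$ and $s=\lceil R_1/\gamma\rceil$. All these numbers are bounded by a polynomial in $1/\gamma$.

We use the $s$ grids of half-open $s\times s$ *tiles* that have a corner at $(i,i)$, $0\le i<s$. A tile is *dense* if it contains more than $s^2q^2/\varepsilon^4$ customers. A plan is *admissible* for a grid if:

1. every piece has size at least $(1-3\gamma)q$ and a body of length at most $s$;
2. the customers of each piece lie in one tile;
3. all customers of dense tiles are loose.

An *option* $o$ for a tile partitions its customers into pieces, loose customers, and free customers. Let $\nu_o$ be its contribution to $\nu$, and let $c(o)$ be its contribution to $C-\|\nu\|$. The total of $\nu_o$ depends only on the tile. One option per tile forms a plan of cost
$$\sum_t c(o_t)+\Big\|\sum_t\nu_{o_t}\Big\|. \tag{5}$$

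**The LOT Heuristic**

*Step 1:* If $R<\varepsilon$, find a $(1+\varepsilon)$-optimal tour through the warehouse and all customers. Use enumeration in Version A and Arora's deterministic approximation scheme [3] in Version B. Cut the tour into $2m$ runs of $q$ customers, join each run to the warehouse, and stop. Otherwise perform Steps 2–4 for each grid and return the best solution.

*Step 2:* Give each dense or empty tile the single option in which all customers are loose. For every other tile compute the list of options of Theorem 2.

*Step 3:* Select one option from each list, approximately minimizing (5), by Theorem 3.

*Step 4:* Group the free customers into full pieces, as in the proof of Theorem 4. Apply Lemma 2, and delete the dummy customers.

Let $V^{\rm LOT}$ be the length of the result.

**REMARK 1:** In Step 1 the routes are feasible because each has only $q$ customers. A shortest tour has length at most $V^{\rm opt}$, and its length is also $O(m)$. The connections cost at most $4Rm\le4\varepsilon m$. Thus the error is $O(\varepsilon m)$ when $R<\varepsilon$. In this case we also have $N\le mq=R^2q^2\le q^2$.

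## 4. LOWER BOUND

We show that $V^{\rm opt}$ is at least the cost of an admissible plan, less $O(\varepsilon m)$. The difficult routes are those whose deliveries are spread over a long, nearly radial stretch. The next lemma will show that most of these deliveries can be declared free at little cost.

**LEMMA 3:** Let $\varphi$ be 1-Lipschitz and $u=r-\varphi$. Let $M\ge1$, $A\ge100M$, and $R\ge A^2$. Call a point $x$ with $r(x)\le R$ *exceptional* if both of the following hold:

(i) some $z$ satisfies $|z-x|\le A/2$, $|r(z)-r(x)|\ge A/2-M$, and $|u(z)-u(x)|\le M$;

(ii) some $x'$ satisfies $|x'-x|\le M$ and $|u(x')-u(x)|>\varepsilon$.

Then the exceptional points meet $O(M^{7/2}\varepsilon^{-3}A^{-1/2}R^2)$ unit squares.

**PROOF:** Points with $r(x)<2A$ meet $O(A^2)=O(R^2/A^2)$ squares and can be ignored. The function $u$ is 2-Lipschitz and is nondecreasing along rays from the origin. Almost everywhere,
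$$|\nabla u|^2=1-2\partial_r\varphi+|\nabla\varphi|^2\le2\partial_ru. \tag{6}$$

Let $x$ satisfy (i), with $r(x)\ge2A$, and let $|p-x|\le2M$. Let $p'$ be the point of radius $r(z)$ on the ray through $p$. Then
$$|p'-z|^2=\frac{r(z)}{r(p)}\Big(|z-p|^2-(r(z)-r(p))^2\Big)\le2\Big((\tfrac A2+2M)^2-(\tfrac A2-3M)^2\Big)\le10MA .$$
Hence $|u(p')-u(p)|\le M':=5M+2\sqrt{10MA}$, while $|p'-p|\ge A/4$.

Let $Z$ be the set of points of radius at most $2R$ that are an end of a radial segment of length $A/4$ on which $u$ varies by at most $M'$. We have shown that $Z$ contains the disc of radius $2M$ about $x$. Within any interval of length $A/4$ on a ray, two such segments cover $Z$: the innermost one directed outward and the outermost one directed inward. Integrating (6) in polar coordinates gives
$$\int_Z|\nabla u|^2=O(R^2M'/A)=O(R^2\sqrt{M/A}).$$

If $x$ also satisfies (ii), then $u$ changes by at least $\varepsilon/2$ along every sideways translate of the segment $xx'$ by at most $\varepsilon/8$. By the Cauchy–Schwarz inequality, the disc about $x$ contributes at least $\varepsilon^3/(16M)$ to the integral. So a maximal $4M$-separated set of exceptional points has $O(M^{3/2}\varepsilon^{-3}A^{-1/2}R^2)$ members. Each member accounts for $O(M^2)$ unit squares. □

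**THEOREM 1:** One of the $s$ grids has an admissible plan $P$ with
$$V^{\rm opt}\ge C(P)-O(\varepsilon m).$$

**PROOF:** Take an optimal solution with $m$ ordered routes, as in Section 2.

Suppose first that $R<R_1$. By (4), $V^{\rm opt}=O(R_1m)$, so only $O(\gamma m)$ routes are longer than $s$. Make their customers loose and keep the other routes as closed pieces. In one of the grids all customers lie in a single tile, which is not dense. Lemma 1 and (3) finish this case. From now on let $R\ge R_1$.

*(a) The core of a route.* Consider a route of length $\ell$ with deliveries $x_1,\dots,x_q$ and back hauls $y_1,\dots,y_q$, numbered in order. Let $\tau(z)$ be the distance traveled on reaching the point $z$ of the route. The excess of pair $i$ is
$$e_i=\ell-r(x_i)-|x_i-y_i|-r(y_i)\ge0 .$$
The segments $x_iy_i$, with weights $1/q$, form a flow for the plan in which all customers are loose. By (4), the excesses of all routes therefore sum to $O(mq)$.

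Call a pair *good* if $e_i\le E$. Only $O(\gamma m)$ routes have more than $\gamma q$ pairs that are not good. Make all their customers loose. On every other route, the *core* consists of the good pairs other than the first $\lfloor\gamma q\rfloor$ and the last $\lfloor\gamma q\rfloor$ of them. It has at least $(1-3\gamma)q$ pairs. Customers outside the core become loose. So far $O(\gamma mq)$ customers are loose.

Let $a$ and $b$ be the first and last indices of the core. For every point $z$ up to $x_b$ and every good $i$, the triangle inequality gives
$$0\le\tau(z)-r(z)\le E,\qquad 0\le\ell-\tau(y_i)-r(y_i)\le E. \tag{7}$$
Thus $\tau(x_b)-\tau(y_i)$ is at most $E+r(x_b)-r(y_i)$, and also at most $E+r(y_i)-r(x_b)$. It follows that
$$\tau(x_b)-\tau(y_i)\le E\quad\text{for good }i. \tag{8}$$

*(b) The plan.* Put $\alpha=\tau(x_b)-\tau(x_a)$ and $\beta=\tau(y_b)-\tau(y_a)$. A unit square is *$j$-crowded* if it has more than $K_jq^2$ customers. There are at most $2R^2/K_j$ such squares. We distinguish three cases.

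*Case 0: $\max(\alpha,\beta)\le A_2$.* If $x_b$ precedes $y_a$, the core forms an outbound and an inbound piece. Otherwise it forms a closed piece.

*Case 1: $\max(\alpha,\beta)>A_2$ and $\min(\alpha,\beta)>A_1$.* Core customers in 1-crowded squares are loose, and the others are free.

*Case 2: $\alpha>A_2$ and $\beta\le A_1$.* Core deliveries in 2-crowded squares are loose, and the others are free. If some loose core delivery comes after $y_a$, the core back hauls are loose. Otherwise they form an inbound piece.

The remaining case is the mirror image of Case 2: reverse the route and interchange $D$ and $B$.

By (8), the back hauls made loose in Case 2 lie within $A_1+E$ of a 2-crowded square. Hence the customers made loose in (b) meet $O(\varepsilon^4R^2)$ unit squares. Every body has length at most $2A_2$.

*(c) Charging the cost.* Choose $\varphi$ attaining (2) for this plan, and put
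$$u=r-\varphi,\qquad v=r+\varphi,\qquad g=\tau-\varphi .$$
Along a route, $g$ is nondecreasing and grows at most twice as fast as $\tau$. The mirror symmetry replaces $\varphi$ by $-\varphi$.

We have $W\le\frac1q\sum c_i$, summed over all pairs of all routes, with the following charges. A pair in a closed piece has $c_i=\ell$. For any other pair, $c_i$ is the sum of two terms:

- $u(x_i)$, $u(x_i^+)$, or $g(x_b)$, according as $x_i$ is loose, free, or in a piece;
- $v(y_i)$, $v(y_i^+)$, or $\ell-g(y_a)$, according as $y_i$ is loose, free, or in a piece.

Define the slack $\xi_i=\ell-u(x_i)-v(y_i)$. Then
$$\xi_i\ge g(y_i)-g(x_i)\ge0 .$$
So $c_i\le\ell$ for loose pairs. The same holds in Case 0, since $g$ is nondecreasing.

Consider a route in Case $j\in\{1,2\}$. Making a customer free changes its term by at most $2\Lambda$. In Case 2, (7) gives $\ell-g(y_a)\le v(y_i)+E+2A_1$ for core pairs. Consequently every pair satisfies
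$$c_i\le\ell-\xi_i+5A_{j-1}.$$
If the mean slack of the route is at least $5A_{j-1}$, its mean charge is at most $\ell$.

Suppose the mean slack is smaller. More than $\gamma q$ good pairs have index at most $a$, so one of them has $\xi_i\le5A_{j-1}/\gamma$. For this pair, (8) gives
$$g(x_b)-g(x_a)\le g(y_i)+2E-g(x_i)\le\xi_i+2E .$$
By (7), $u$ varies by at most $\xi_i+3E\le M_j$ between $x_a$ and $x_b$. This stretch is longer than $A_j$. For each core delivery $x$, choose $z$ on it with $|\tau(z)-\tau(x)|=A_j/2$. By (7), condition (i) of Lemma 3 holds with $(A,M)=(A_j,M_j)$. In Case 1 the same is true of the core back hauls, with $v$ in place of $u$.

A free delivery that is not exceptional therefore has $u(x^+)\le u(x)+\varepsilon$, and similarly for back hauls. It remains to examine the inbound piece in Case 2. If the core delivery $x_i$ precedes $y_a$, then $u(x_i)\le g(x_i)\le g(y_a)$. Otherwise $x_i$ is free and lies within $E$ of $y_a$. Then $u(x_i)-g(y_a)\le u(x_i)-u(y_a)$, which is at most $2E$, and at most $\varepsilon$ if $x_i$ is not exceptional. In all cases,
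$$c_i\le\ell+2\varepsilon+4E\cdot(\text{number of exceptional free customers in pair }i).$$

Free customers of Case $j$ avoid $j$-crowded squares. By Lemma 3, the number of exceptional ones is
$$O\big(K_jq^2M_j^{7/2}\varepsilon^{-3}A_j^{-1/2}R^2\big)=O(\varepsilon mq/E).$$
Hence $W\le V^{\rm opt}+O(\varepsilon m)$.

*(d) The grid.* The customers of a piece are separated by only $O(A_2)$ of the $s$ grids. So some grid separates only $O(\gamma m)$ pieces. Make their customers loose, and then make all customers of dense tiles loose. Dense tiles contain at most $2\varepsilon^4R^2$ unit squares. The resulting plan is admissible. By Lemma 1, $W$ has not increased, and by (3) the term $\Pi/\varepsilon$ is $O(\varepsilon m)$. □

## 5. UPPER BOUND ON $V^{\rm LOT}$

We analyze Steps 2, 3, and 4 in turn. Two lemmas prepare for Step 2.

**LEMMA 4:** Fix $\Gamma\ge1$ and $\eta>0$, and let $q$ be sufficiently large. A square of side $\Gamma$ contains at most $\Gamma q^2$ customers, divided into at most $\Gamma$ classes. There are at most $\Gamma$ colors. Color $k$ has two terminals in the square, an integer $1\le z_k\le\Gamma q$, and a quota for each class.

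A *system* has $z_k$ paths of each color $k$, running from the first terminal to the second. Together they serve exactly the color's quota from each class, and no customer is served twice in the system. If a system exists, one within $\eta q$ of the minimum length can be found in time polynomial in $q$, with exponent depending on $\Gamma$ and $\eta$.

**PROOF:** Here the constants in length estimates depend only on $\Gamma$. The minimum length is $O(q)$, by the path bound of Section 2. Move customers and terminals to the nearest *sites* of a lattice of spacing $h=\eta'/q$. This changes the length of any system by $O(\eta'q)$. We choose $\eta'$ small, and then a large constant $L$ that is a power of two.

Take a quadtree whose root has side $2^dh\in[4\Gamma,8\Gamma]$ and whose leaves have side $Lh$. Shift it diagonally by one of $0,h,\dots,(2^{d-1}-1)h$, always keeping the instance in its interior. We try all shifts.

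Fix an optimal system. Let $n_b$ count its passages from one half-open square of side $b$ to another. The mean of $bn_b$ over the shifts is $O(q)$. Thus some shift has
$$Lh\,n_{Lh}=O(q),\qquad\sum_b bn_b=O(q\log q). \tag{9}$$
Reroute each passage between leaves through a nearest site common to their boundaries. This costs $O(q/L)$. The system now consists of at most $q^3$ arcs between sites, each belonging to a leaf.

For a square $Q$ of side $b$, the outflow of its arcs of one color consists of a known term at the terminals, plus the multiset of entries, minus the multiset of exits. We compress each multiset as follows. Put $n^*=\lceil L\log q\rceil$ equally spaced marks on $\partial Q$, and order the boundary starting from one of them. Divide the $f$ points of the multiset into $n^*$ consecutive groups, whose sizes depend only on $f$ and differ by at most one. Move each nonempty group to the last mark at or before its first point.

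A group of two or more points has at most $2f/n^*$ points, and the spans of the groups sum to at most $4b$. So the movement costs at most $12fb/n^*$. The result is determined by $f$ and a nondecreasing sequence of marks. There are therefore at most $(q^3+1)4^{n^*}$ results, a number polynomial in $q$. A *code* is a measure of total zero formed from the terminal term and two compressed multisets in this way.

A state of the dynamic program specifies a square, a code for each color, and the number of customers of each class that each color serves in the square. Its value is defined as follows.

- At a leaf, enumerate the numbers served by site, class, and color, and the arc multiplicities up to $q^3$. Require every served customer to be connected by arcs of its color to the leaf boundary or to a terminal of that color. Minimize the length of the arcs plus the sum over colors of $\|\text{outflow}-\text{code}\|$.
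- At any other square, choose states of the four children whose counts add up correctly. Minimize the sum of their values plus the sum over colors of $\|\text{sum of their codes}-\text{code}\|$.

The running time is polynomial. At the root we prescribe the quotas and the exact terminal measures. The compressed optimal system shows, by (9), that the root value exceeds the optimum by $O(q/L)$.

Conversely, the root value pays for the chosen arcs and for integral flows that repair all discrepancies. For each color, add the entire grid of leaf boundaries in both directions, and join the terminals to it in both directions. This costs $O(q/(L\eta')+1)$. The component containing this grid contains all customers of the color, and it is balanced except for the prescribed outflow at the terminals. By Euler's theorem it splits into $z_k$ walks between the terminals. Shortcut them.

The total error is $O(\eta'q+q/(L\eta')+1)$, which is at most $\eta q$ for suitable $\eta'$ and $L$. □

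**LEMMA 5:** Suppose that $n$ paths pass through the points $p_0,\dots,p_h$ in this order, and that between $p_{j-1}$ and $p_j$ they stay within $O(\rho)$ of $p_j$. Suppose also that the total numbers of deliveries and of back hauls are both divisible by $n$. In polynomial time, and with added length $O(n\rho)$, we can give all paths the same number of deliveries and the same number of back hauls.

**PROOF:** Take two paths. Merge their customers into one list, ordered by $j$ and consistently with each path. Exchanging the tails of the paths at any position of the list costs $O(\rho)$ and preserves the hypotheses. So does exchanging the customers in a union of two intervals of the list.

First equalize the total counts. Take one path above the mean and one below, and exchange a prefix of the list. As the prefix grows, the count of the first path changes by one at a time, so some prefix brings it to the mean. Set that path aside and repeat.

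Next take one path with too many deliveries and one with too few. Among the first $i$ customers of their list, let $f(i)$ be the number on the first path minus the number on the second. This function vanishes at both ends of the list.

Let $i_0<i_1$ be consecutive zeros of $f$. Form a graph on the pairs $(i,j)$ with $i_0\le i\le j\le i_1$ and $f(i)=f(j)$. Join two pairs if they differ by one in each coordinate. The vertex $(i_0,i_1)$ has degree one. Every other vertex with $i<j$ has $i_0<i\le j-2$ and $j<i_1$. If $f$ rises toward $k$ of the two neighbors of $i$, and toward $k'$ of those of $j$, its degree is $kk'+(2-k)(2-k')$, which is even. Hence a path in the graph leads from $(i_0,i_1)$ to a vertex with $i=j$.

Associate with $(i,j)$ the exchange of the positions in $(0,i]\cup(j,i_1]$. It preserves both total counts. Each move in the graph trades one customer for another, so it changes the number of deliveries by at most one. Going through the successive pairs of zeros, we pass from exchanging nothing to exchanging everything. At some stage the first path has the mean number of deliveries. Perform that exchange, set the path aside, and repeat. □

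**THEOREM 2:** Consider a tile that is not dense and has $n$ customers in $a\ge1$ unit squares. We can compute a list of options, all with full pieces only, that has the following property. For every option $o$ occurring in an admissible plan, some $o'$ in the list satisfies
$$c(o')+\|\nu_{o'}-\nu_o\|\le c(o)+O(\varepsilon n/q+\varepsilon^3qa). \tag{10}$$
The time is $2^{(q/\varepsilon)^{O(1)}}$ in Version A and $q^{O_\varepsilon(1)}$ in Version B.

**PROOF:** In Version A we have $3\gamma q<1$, so all pieces of $o$ are full. We list every option with full pieces. Now consider Version B, and fix $o$. It has $O(n/q)$ pieces.

*(a) Types.* Put $K=\lceil3/\gamma\rceil$, $\rho=1/\lceil K/\varepsilon\rceil$, and $J=s/\rho+K$. Divide the unit squares into cells of side $\rho$. A *class* consists of the deliveries, or of the back hauls, in one cell.

Cut each body into at most $K$ *legs* of at most $\gamma q$ customers each. Cut the legs into *steps* of length at most $\rho$, at most $J$ in all. Reroute the piece through points $p_0,\dots,p_h$ of a lattice of spacing $\rho/J$, nearest to the ends of the steps. Its length and its measure change by $O(\rho)$.

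The *type* of a piece records its kind, these points, and the grouping of steps into legs. There are $O_\varepsilon(1)$ types. For a given type, let $\ell_0$ be the length of the polygon through $p_0,\dots,p_h$, including its connections to the warehouse. No rerouted piece of the type is shorter than $\ell_0$.

*(b) Overloading.* Suppose a type has $k$ pieces, with weights $w_i$ and lengths $\ell_1\le\dots\le\ell_k$. Put $w=\sum w_i$ and $z=\lfloor w/(1+2\gamma)\rfloor$. Since $w_i\le1$ and $w\ge z$,
$$\sum_{i\le z}\ell_i+(w-z)\ell_0\le\sum_{i\le k}w_i\ell_i. \tag{11}$$
Keep the $z$ shortest pieces. As $k-z\le5\gamma k+1$, the discarded pieces of all types contain at most $n'=O(\gamma n)+O_\varepsilon(q)$ customers. For large $q$,
$$\sqrt{an'}/\varepsilon=O(\varepsilon^2\sqrt{an})+O_\varepsilon(\sqrt q)=O(\varepsilon n/q+\varepsilon^3qa). \tag{12}$$

Introduce a color for each step of each type with $z\ge1$. It has $z$ paths between the ends of the step. Its quotas are the numbers served in that step by all $k$ pieces.

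We obtain a system from the kept pieces as follows. For each class, take a short path through its discarded customers and cut it into runs, one for each color that needs them. Attach each run as a detour to a path of its color. By the Cauchy–Schwarz inequality over the $a/\rho^2$ cells, the added length is $O(\sqrt{an'})+O_\varepsilon(1)$.

*(c) The list.* Enumerate all values of the numbers $z$, of the quotas, and of the number of free customers in each class. There are $q^{O_\varepsilon(1)}$ choices. For each choice do the following, keeping the result if it is a valid option with full pieces.

Apply Lemma 4 with $\eta=\varepsilon^3$. For each type and leg, join the steps into $z$ paths. Skip fewer than $z$ deliveries and fewer than $z$ back hauls to make both totals divisible by $z$, and apply Lemma 5. Join the legs, and add the connections to the warehouse. On each path retain the first $q$ deliveries and the last $q$ back hauls, whichever kinds it has, and skip the rest. Skipped customers become loose. Of the customers outside the system, make the prescribed number in each class free and the others loose.

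Let $o'$ be the result for the choice derived from $o$.

*(d) Validity.* Fix a type with $z\ge1$, and put $\mu=w/z\ge1+2\gamma$. After balancing, each path has at least $\mu q-K\ge q$ customers of each kind that it serves. So the new pieces are full.

For a closed type we must also check the order. On each original piece, the back hauls up to the end of a leg exceed the deliveries before that leg by at most $\gamma q$. At any point of a balanced path, the back hauls passed therefore exceed the deliveries passed by at most
$$\gamma qk/z+K\le1.1\gamma\mu q+K\le(\mu-1)q-K,$$
for large $q$. At least $(\mu-1)q-K$ initial back hauls are skipped. Thus the retained back hauls passed never outnumber the deliveries passed, and they never exceed $q$. The piece is ordered.

*(e) Cost.* Balancing costs $O(K\rho)=O(\varepsilon)$ per piece. A type skips exactly $(w-z)q$ customers of each kind that it serves. Match the customers outside the system, class by class, with those of $o$ that were free, were loose, or belonged to types with $z=0$. Count the last group as skipped. In the first two groups the matching changes the radial terms and the measure by $O(\rho/q)$ per customer.

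Each skipped customer lies within $O(\rho)$ of the polygon of its type. As in Lemma 1, the skipped customers of a type contribute at most $(w-z)(\ell_0+O(\rho))$ to the left side of (10), apart from $\Pi$. Inequality (11) pays for them and for the kept pieces. Shortening an outbound piece from $p_h$ to its last customer pays for moving its measure there, and likewise for an inbound piece. Finally, at most $n'$ customers are skipped, so $\Pi/\varepsilon$ increases by at most $\sqrt{an'}/\varepsilon$. Together with (12), this proves (10). □

The next theorem handles Step 3. It does not refer to routes.

**THEOREM 3:** Each square $t$ of a $T\times T$ array of unit squares has a list of at most $\lambda$ options. An option has a cost $c(o)$ and a measure $\nu_o$ supported in the open disc $U_t$ of radius 2 about the center of $t$. Suppose that:

- two measures of the same list have equal totals, and their difference has mass at most 1;
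- for every selection of one option per square, the sum of the measures has total zero and mass at most $T^2$.

For $0<\eta<1/2$, a selection within $\eta T^2$ of the minimum of (5) can be found in time $(2\lambda)^{\eta^{-O(1)}}$ times a polynomial in the input size.

**PROOF:** Let $L$ be a large integer and $S=L^6$. If $T\le S$, enumerate all selections. Otherwise, let the *default* option of a square be one of least cost. Replacing an option by the default increases (5) by at most 2.

Place disjoint closed $S\times S$ *regions* over the array, with period $S+1$. A region is *light* if the default selection has mass at most $LS^2$ in it. A square $t$ is *active* if $U_t$ lies in a light region. Only $O(T^2/L)$ squares are inactive, and we fix their options at the default.

Fix a light region $Q$. For a choice $X$ of options for its active squares, let $c(X)$ be their cost. Let $\nu_X$ be the restriction to $Q$ of the resulting total measure; its mass is at most $2LS^2$. For a measure $\sigma$ on $\partial Q$ with the same total as $\nu_X$, define
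$$F(\sigma)=\min_X\{c(X)+\|\nu_X-\sigma\|\}.$$
The key fact is that $F$ is almost convex.

**CLAIM 1:** $F\big(\tfrac12(\sigma'+\sigma'')\big)\le\tfrac12F(\sigma')+\tfrac12F(\sigma'')+O(S^2/L)$.

*Proof of the claim.* Let $X',X''$ attain the two minima, with shortest direct flows $G',G''$. Write $\bar\nu$ for the mean of $\nu_{X'}$ and $\nu_{X''}$, and $\bar\sigma$ for the mean of $\sigma'$ and $\sigma''$. For an active square $t$, let $2\delta_t$ be its measure in $X''$ minus its measure in $X'$. Signs $\chi_t$ define a choice $X$, in which $t$ follows $X''$ if $\chi_t=1$ and $X'$ if $\chi_t=-1$. Then
$$\nu_X=\bar\nu+\sum_t\chi_t\delta_t .$$

Call an active square *bad* if the closed disc of radius $2L$ about its center meets $\partial Q$, or if $\nu_{X'}$ and $\nu_{X''}$ together have mass more than $L^4$ in that disc. There are $O(LS+LS^2\cdot L^2/L^4)=O(S^2/L)$ bad squares. Any other active square is *rich* if the segments of $G'$ and $G''$ meeting $U_t$ have total weight at least $2L^4$, and *poor* otherwise.

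Set aside the flow $H=(G'+G'')/(2L)$. For a rich square, segments of $H$ of total weight at least $L^3/2$ meet $U_t$ and have both ends farther than $2L$ from its center. From these cut out a *bundle* of subsegments, of total weight 2, each of length $2L$ and with midpoint in $U_t$. This can be done for the rich squares one after another, because only $O(L^2)$ earlier bundles can interfere. Split each bundle into two identical halves.

A half-bundle can absorb any measure $\delta$ on $U_t$ of total zero and mass at most 1. To add outflow $[x]-[y]$ to a subsegment from $p$ to $p'$ with unit direction $e$, replace it by segments from $p$ to $y$ and from $x$ to $p'$. The length changes by $\langle e,y-x\rangle+O(1/L)$. Write $\delta$ as a combination of such differences, and spread each proportionally over the half-bundle. The length then changes by
$$\theta_t(\delta)+O(1/L), \tag{13}$$
where $\theta_t$ is linear. We call this *rerouting by $\delta$*.

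For each bad or poor square, let $J_t$ be a shortest direct flow with outflow $\delta_t$. It lies in $U_t$ and has length $O(1)$. Put $\kappa=1-1/L$, and define
$$\tilde G'=\kappa G'+\sum_{\rm rich}(\text{first half rerouted by }\kappa\delta_t)+\kappa\sum_{\rm bad,\,poor}J_t .$$
Define $\tilde G''$ in the same way from $G''$, with $-\delta_t$ and $-J_t$. Apart from the outflow of the unmodified first halves, these flows have outflows $\kappa(\bar\nu-\sigma')$ and $\kappa(\bar\nu-\sigma'')$. So $\tilde G''-\tilde G'$ becomes a circulation when a suitable flow along $\partial Q$ is added.

Subdivide all these segments to obtain a plane graph. There is a function $\psi$ on its faces such that the circulation on each edge is $\psi(\text{left})-\psi(\text{right})$. Conversely, every function on the faces defines a circulation in this way. Choose $\omega$ uniformly from $[0,2L^5)$, and put
$$\zeta(x)=\tfrac12\operatorname{dist}(x+\omega,\,2L^5\mathbb Z).$$
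Let $G$ be $\frac12(\tilde G'+\tilde G'')$ plus the circulation defined by $\zeta\circ\psi$. On $\partial Q$ this circulation adds length at most $2SL^5=2S^2/L$. On any other edge $e$,
$$G(e)=\frac{1-\chi_e}2\,\tilde G'(e)+\frac{1+\chi_e}2\,\tilde G''(e). \tag{14}$$
Here $\chi_e$ is the mean of $2\zeta'$ between the values of $\psi$ on the two sides of $e$, or its value there if they coincide. Thus $|\chi_e|\le1$ and $\mathbb E\chi_e=0$.

For each active square fix a face meeting $U_t$, and let $\chi_t=2\zeta'(\psi(\text{face}))$. This is a sign of mean zero, so $\mathbb E\,c(X)$ is the mean of $c(X')$ and $c(X'')$. Add three flows to $G$:

- the part of $H$ outside the bundles;
- the second half-bundles, rerouted by $\chi_t\delta_t$;
- the flows $\chi_tJ_t$.

The sum has outflow $\nu_X-\bar\sigma$. We bound its expected length.

First ignore all terms $J_t$. By (13) and (14), the expected length is at most the mean length of $G'$ and $G''$, plus $O(S^2/L)$. Indeed, the linear terms of the first halves cancel, and those of the second halves have mean zero.

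On an edge $e$, the flow $J_t$ has net coefficient $\chi_t-\kappa\chi_e$. Bad squares thus contribute $O(S^2/L)$. For a poor square, the segments of $\tilde G'$ and $\tilde G''$ meeting $U_t$ have weight at most $2L^4+O(L^2)$. So $\psi$ varies by $O(L^4)$ on $U_t$. With probability $1-O(1/L)$, the function $\zeta$ is linear on this range. In that event $\chi_e=\chi_t$ along $J_t$, and the coefficient is $\pm1/L$. Each poor square therefore contributes $O(1/L)$ in expectation. This proves the claim.

Now let $\sigma$ be a random boundary measure with finitely many values, each of mass at most $2LS^2$. Let $\hat\sigma$ be the mean of $2^j$ independent copies. Applying Claim 1 along a binary tree gives $\mathbb EF(\hat\sigma)\le\mathbb EF(\sigma)+O(jS^2/L)$. Each cumulative sum of $\hat\sigma$ along $\partial Q$ has standard deviation at most $2LS^22^{-j/2}$. Transporting along $\partial Q$ therefore gives $\mathbb E\|\hat\sigma-\mathbb E\sigma\|\le8LS^32^{-j/2}$. Since $F$ is 1-Lipschitz, a choice of $j=O(\log L)$ yields
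$$F(\mathbb E\sigma)\le\mathbb EF(\sigma)+O(S^2\log L/L). \tag{15}$$

We next solve a linear program. It has a nonnegative flow $f$ on the ordered pairs of support points. For each light region $Q$ it has a probability vector $(p_X)$, and nonnegative flows $f_X$ on the pairs with an end in $Q$. The constraints are:

1. $\sum_Xf_X=f$ on the pairs with an end in $Q$;
2. $f_X$ has outflow $p_X\nu_X$ at the points of $Q$, and total weight at most $2LS^2p_X$;
3. outside the light regions, the outflow of $f$ is the default measure.

The objective is the length of $f$ plus $\sum_Q\sum_Xp_Xc(X)$. Every selection with defaults at the inactive squares gives a feasible solution of the same cost.

For $p_X>0$, clip the segments of $f_X/p_X$ to $Q$. The clipped flow has outflow $\nu_X-\sigma_X$, where $\sigma_X$ is supported on $\partial Q$ and has mass at most $2LS^2$. So $F(\sigma_X)$ is at most $c(X)$ plus the clipped length.

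In each light region, find by enumeration a choice attaining $F(\sum_Xp_X\sigma_X)$. Substitute its flow for the clipped part of $f$. This gives a flow for the selected options. By (15), summed over the $O(T^2/S^2)$ regions, the loss is $O(T^2\log L/L)$. Taking $L$ of order $\eta^{-2}$ gives the stated error. Each region has at most $\lambda^{S^2}$ choices, which gives the stated time. □

**THEOREM 4:** Every admissible plan $P$ satisfies
$$V^{\rm LOT}\le C(P)+O(\varepsilon m).$$

**PROOF:** Use the grid of $P$. The errors in (10) sum to $O(\varepsilon m+\varepsilon^3qR^2/\varepsilon^2)=O(\varepsilon m)$. So some selection from the lists costs at most $C(P)+O(\varepsilon m)$.

Divide lengths by $s$, measures by $2s^2q/\varepsilon^4$, and costs by the product of these numbers. The hypotheses of Theorem 3 then hold with $T=\lceil2R/s\rceil+1$. Take $\eta=\varepsilon^7/s^3$. After undoing this scaling, the error is $2\varepsilon^3qT^2=O(\varepsilon m)$. Thus Step 3 gives a plan with full pieces and cost at most $C(P)+O(\varepsilon m)$.

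If there are free customers, then $R\ge\varepsilon^{-3}$, and we remove them as follows. Consider the rings $j\Lambda\le r<(j+1)\Lambda$ with $j\ge1$. At most $\varepsilon R$ of them contain customers. In each ring, sort the free deliveries by polar angle and form consecutive groups of $q$.

Let a group have angular width $\theta$ and outermost customer $z$. Visiting it in order of radius gives a full outbound piece of length at most $r(z)+(q-1)R\theta$. Each member $x$ has $r(x^+)\ge r(z)$, and hence
$$|z-x^+|\le R\theta+r(x^+)-r(z).$$
So replacing the group by this piece increases $W$ by at most $qR\theta$. Treat the back hauls in the same way. The widths in a ring sum to at most $2\pi$ for each kind, so the total increase is at most $4\pi\varepsilon qR^2=4\pi\varepsilon m$.

Make the remaining free customers loose. The rings contain at most $2\varepsilon Rq\le2\varepsilon^4m$ of them. Those of radius below $\Lambda$ have $\Pi=O(\Lambda\sqrt{mq})=O(\varepsilon^2m)$. By Lemma 1, $C$ increases by $O(\varepsilon m)$.

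Let $\Pi$ now denote the value for all loose customers. They occupy at most $\Pi$ unit squares. Join them within each square, and then join the squares. This gives a path of length $\ell=O(\Pi+R\sqrt\Pi)$. Since $R^2\le m$, we have $6\ell\le\Pi/\varepsilon+O(\varepsilon m)$. Lemma 2 completes the proof. □

## 6. ANALYSIS OF THE LOT HEURISTIC

We return to the original units and the original $N$ customers.

**THEOREM 5:** Let $0<\varepsilon<1/2$. For every planar VRPDB instance with $N$ unit-requirement customers within distance $R$ of the warehouse, and any capacity $q\le N$, a deterministic algorithm finds a feasible solution of length at most
$$V^{\rm opt}+\varepsilon R\sqrt N .$$
Its running time can be bounded by either of
$$(2q)^{O_\varepsilon(1)}N^{O(1)}\qquad\text{and}\qquad2^{(q/\varepsilon)^{O(1)}}N^{O(1)}.$$
If $\bar r>0$, its relative error is at most $\varepsilon Rq/(\bar r\sqrt N)$.

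**PROOF:** Theorems 1 and 4 and Remark 1 give error $O(\varepsilon R\sqrt N)$. Divide $\varepsilon$ by an absolute constant. The second time bound holds for Version A by Theorems 2 and 3, because $s$ and $1/\eta$ are polynomial in $q/\varepsilon$. For the first, use Version B if $q>q_0(\varepsilon)$ and Version A otherwise. Step 1 meets both bounds because it applies only when $N\le q^2$.

Finally, a route serves at most $2q$ customers, and its length is at least twice their largest radius. Hence $V^{\rm opt}\ge N\bar r/q$. □

**COROLLARY 1:** There are an absolute constant $c>0$ and a single polynomial-time algorithm whose error is $O(R\sqrt N/(\log N)^c)$ on all instances with $q\le(\log N)^c$.

**PROOF:** Use the second time bound with $\varepsilon=(\log N)^{-c}$ and $c$ small. □

**THEOREM 6:** Let the locations be independent samples from a fixed distribution on the disc of radius $R$ that is not concentrated at the warehouse. Divide the customers between $D$ and $B$ arbitrarily.

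(a) For fixed $q$, the algorithm of Corollary 1 almost surely has relative error $O(N^{-1/2}(\log N)^{-c})$.

(b) Suppose the distribution has a nonzero absolutely continuous part. For every fixed $\delta>0$ there is a polynomial-time algorithm whose relative error is almost surely at most $\delta$ for all large $N$, simultaneously for all capacities.

**PROOF:** (a) By the strong law of large numbers, $\bar r$ has a positive limit. Now use $V^{\rm opt}\ge N\bar r/q$.

(b) By the theorem of Beardwood, Halton, and Hammersley [4], the length of a shortest tour through the sample, divided by $\sqrt N$, almost surely tends to a constant $\beta>0$. This length is at most $V^{\rm opt}$ for every $q$. Apply Theorem 5 with $\varepsilon<\delta\beta/R$. □

**REMARK 2:** Mixing the two kinds of stops is necessary for these bounds, already when $q=2$. Take $N/4$ pairs of locations, with one delivery and one back haul at each location. The two locations of a pair are at distance 1 and have the same radius, which is at least 4. Different pairs are at least 4 apart. This is possible with $R=O(\sqrt N)$.

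Serving each pair by one route costs $\frac12\sum r(x)+N/4$. Now consider a route that makes its deliveries first. If it has four customers, its two deliveries $x,x'$ satisfy $r(x)+|x-x'|\ge\frac12(r(x)+r(x'))+1$, and the same holds for its back hauls. So its length exceeds half the sum of its radii by at least 2. This is also true of a route with fewer customers, since its length is at least twice its largest radius. At least $N/4$ routes are needed. Every deliveries-first solution, including that of the basic heuristic of [2], therefore has error at least $N/4=\Omega(R\sqrt N)$.

We end by showing that, for unrestricted capacity, the power of $N$ in Theorem 5 is best possible.

**THEOREM 7:** Let $0<\delta<1/2$. Unless P = NP, no polynomial-time algorithm has error $O(RN^{1/2-\delta})$ on all instances, even if $B$ is empty and $q=N$.

**PROOF:** It is NP-complete to decide whether a finite induced subgraph of the integer grid has a Hamiltonian cycle [11]. Take a connected instance with $k\ge3$ vertices. Let $x$ be the leftmost vertex of its top row, and put $y=x+(1,0)$. We may assume that $y$ is a vertex. Every Hamiltonian cycle uses $xy$, so a cycle exists exactly when there is a Hamiltonian path from $x$ to $y$.

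Place $n^2$ copies in a square array of period $10k$. Add the points $x+(0,1)$ and $y+(0,1)$ for each copy. Also add the points of a simple closed lattice curve of length $O(kn^2)$ that runs horizontally two units above each row of copies and stays at distance at least 2 from all copies. One point of the curve is the warehouse, and all other points are deliveries. Then $N=O(kn^2)$ and $R=O(kn)$.

If the graph is Hamiltonian, the copies can be spliced into the curve, and $V^{\rm opt}=N+1$. Conversely, every solution has at least $N+1$ edges, each of length 1 or at least $\sqrt2$. A solution shorter than $N+1+n^2/5$ has fewer than $n^2/2$ edges of the second sort, so some copy meets none of them. Only two unit edges leave that copy, at $x$ and at $y$. The solution therefore contains a Hamiltonian path of the copy from $x$ to $y$.

The assumed error is $O(k^{3/2}n^{2-2\delta})$, which is below $n^2/5$ for some $n$ polynomial in $k$. The algorithm would thus decide Hamiltonicity. □

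## REFERENCES

[1] Adamaszek, A., Czumaj, A., and Lingas, A., "PTAS for k-Tour Cover Problem on the Plane for Moderately Large Values of k," *International Journal of Foundations of Computer Science*, **21**, 893–904 (2010).

[2] Anily, S., "The Vehicle-Routing Problem with Delivery and Back-Haul Options," *Naval Research Logistics*, **43**, 415–434 (1996).

[3] Arora, S., "Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems," *Journal of the ACM*, **45**, 753–782 (1998).

[4] Beardwood, J., Halton, J.H., and Hammersley, J.M., "The Shortest Path through Many Points," *Proceedings of the Cambridge Philosophical Society*, **55**, 299–327 (1959).

[5] Dacorogna, B., *Direct Methods in the Calculus of Variations*, Springer, Berlin, 1989.

[6] Das, A., and Mathieu, C., "A Quasipolynomial Time Approximation Scheme for Euclidean Capacitated Vehicle Routing," *Algorithmica*, **73**, 115–142 (2015).

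[7] Few, L., "The Shortest Path and the Shortest Road through n Points," *Mathematika*, **2**, 141–144 (1955).

[8] Goodman, J.E., Pach, J., and Yap, C.K., "Mountain Climbing, Ladder Moving, and the Ring-Width of a Polygon," *American Mathematical Monthly*, **96**, 494–510 (1989).

[9] Haimovich, M., and Rinnooy Kan, A.H.G., "Bounds and Heuristics for Capacitated Routing Problems," *Mathematics of Operations Research*, **10**, 527–542 (1985).

[10] Hassin, R., "Maximum Flow in (s,t) Planar Networks," *Information Processing Letters*, **13**, 107 (1981).

[11] Itai, A., Papadimitriou, C.H., and Szwarcfiter, J.L., "Hamilton Paths in Grid Graphs," *SIAM Journal on Computing*, **11**, 676–686 (1982).

[12] Mathieu, C., and Zhou, H., "Probabilistic Analysis of Euclidean Capacitated Vehicle Routing," arXiv:2109.06958, 2021.

[13] Mosheiov, G., "Vehicle Routing with Pick-Up and Delivery: Tour-Partitioning Heuristics," *Computers and Industrial Engineering*, **34**, 669–684 (1998).

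[14] Nie, Z., and Zhou, H., "Euclidean Capacitated Vehicle Routing in Random Setting: A 1.55-Approximation Algorithm," arXiv:2304.11281, 2023.

[15] Seth, A., Klabjan, D., and Ferreira, P.M., "Analyses of Advanced Iterated Tour Partitioning Heuristics for Generalized Vehicle Routing Problems," Working Paper, 2009.

[16] Sitters, R., "An $n^{O(\log\log n)}$ Time Approximation Scheme for Capacitated VRP in the Euclidean Plane," arXiv:2507.15549, 2025.
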